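# Entropy and resolution of sequentially initialized neural trees

Claude

*Autonomous unpublished manuscript*

Abstract— **A neural tree is initialized by cutting midway between each new sample and the sample stored in its cell, along the axis of their greatest gap. We ask what this procedure guarantees when nothing is known about the source. With $N$ cells in dimension $k$, the worst expected entropy is $\ln N-\ln(k/\ln k)+O(1)$ and the worst expected height is of order $k\ln(N/k)$. With perpendicular bisectors instead, the height can be exponential in $k$. The stored sample converges to the input for every atomless source. However, on the unit cube with $k\ge2$, the worst expected quantization error is of order $\min(1,k/\ln N)$. No axis-parallel procedure of this kind does better, and training to equiprobability does not remove the lower bound. The rates possible for a fixed source are characterized by an integral test.**

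## I. Introduction

On-line density estimation and novelty detection call for a partition of the input space that can be built as the data arrive. The neural tree of Martinez [1] obtains one by keeping a single sample in each cell. When a second sample enters a cell, the two are separated at their midpoint, along the coordinate in which they differ most. A learning rule then moves the thresholds toward equiprobable cells. Learning changes neither the shape of the tree nor its axes, so both are fixed by the initialization. In [1] this step is assessed by simulation. To our knowledge it has not been analysed.

Results on related trees do not apply to it. A random k-d tree [2] has the shape of a random binary search tree, whose height is logarithmic [3]. This relies on axes chosen independently of the data and on cuts that depend only on ranks. Hyperplanes through $k$ random data points give logarithmic height for every set in general position [4]. For the bisector of two random data points [5], the height bound of [6] is $O(\tilde c^{\,2}\ln N)$, where $\tilde c$ is an expansion rate that is not bounded in terms of the dimension. These trees draw fresh points at every node. The neural tree, like the monotonous bisector tree [7], reuses a point that helped to shape the cell and need not be typical of it.

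The size of the cells is best understood for median splits [8, Ch. 20]. With $n$ samples and $n_0$ per leaf, their expected diameter is $O(k(n_0/n)^{1/k})$ for every density on the cube [9]. Slower than polynomial pointwise rates are known for regression trees, where they come from very unbalanced cuts [10].

In this paper, the worst-case entropy, height and quantization error of the initialization are determined, in both $N$ and $k$. The cells always have nearly the right probabilities, yet the error can decrease as slowly as $1/\ln N$. This rate is the best possible for any procedure that separates each arrival from the stored sample by an axis-parallel cut.

## II. Tree definition and splitting rules

A *source* is an atomless probability measure $P$ on $\mathbb R^k$. It need not have a density. The samples $X_1,X_2,\dots$ are independent with law $P$. We write $\|\cdot\|$ for the maximum norm and $|\cdot|$ for the Euclidean norm.

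A *splitting rule* assigns measurably, to each unordered pair of distinct points $p,q$, a partition of $\mathbb R^k$ into two sets $\sigma(p,q)\ni q$ and $\sigma(q,p)\ni p$. The tree $T_1$ has the single cell $\mathbb R^k$, which stores $X_1$. To obtain $T_n$, we find the cell of $T_{n-1}$ containing $X_n$ and its stored point $p$. We split this cell by the partition assigned to $\{p,X_n\}$, and each child stores the point it contains. The *gap* of this step is $G_n=\|X_n-p\|$.

The *greatest-gap rule* of [1] takes the first index $j$ maximizing $|p_j-q_j|$. Its two sets are $\{x_j<w\}$ and $\{x_j\ge w\}$, with $w=(p_j+q_j)/2$.

General hyperplanes are proposed as future work in [1]. The natural candidate is the *bisector rule*, which sends $x$ to the nearer of $p,q$ in Euclidean distance, with ties broken lexicographically.

A positive integer $\kappa$ is a *peeling bound* for a rule if, for every $p$, any $\kappa+1$ distinct points other than $p$ include two, $q$ and $z$, with $z\in\sigma(p,q)$. Counting cones, as in Stone's analysis of nearest neighbors [11], gives such bounds.

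*Lemma 1:* The greatest-gap rule has peeling bound $2k$. The bisector rule has peeling bound $\tau_k$, the kissing number, that is, the largest number of unit vectors in $\mathbb R^k$ with pairwise angles at least $60^\circ$.

*Proof:* Among $2k+1$ points, two have their greatest gap from $p$ on the same axis and with the same sign. If $q$ has the smaller gap and $z$ is the other, then $z\in\sigma(p,q)$. For the bisector rule, $z\notin\sigma(p,q)$ and $q\notin\sigma(p,z)$ imply $|q-z|\ge\max(|q-p|,|z-p|)$. The angle at $p$ is then at least $60^\circ$. □

A tree $T$ with cells $S$ is judged by its entropy, in nats, and by its distortion with the best codeword in each cell:
$$
H(T)=-\sum_S P(S)\ln P(S),\qquad 
\Delta(T)=\sum_S\inf_c\int_S\|x-c\|\,P(dx).
$$

## III. Entropy and height

For the entropy, the *mass* of a cell is its probability. For the height, we allow any fixed set of $N$ distinct points inserted in uniformly random order. The mass of a cell is then the number of these points that it contains. Independent samples are covered by conditioning on their unordered set.

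Fix a rule with peeling bound $\kappa$ and put $\gamma=1/(32\kappa)$. A split is *fair* if each child receives at least a fraction $\gamma$ of the mass. A badly placed stored point can make the next split unfair with probability close to one. The following lemma shows that this effect does not last.

*Lemma 2:* Consider a cell that will be split, with any stored point. With probability at least $1/2$, either its split is fair, or it is unfair and the split of its heavier child is fair.

*Proof:* Given in Appendix A.

*Theorem 1:* For every source and every $N$,
$$
\mathbf E H(T_N)\ge \ln N-\ln\frac{\kappa}{\ln(32\kappa)}-6. \tag{1}
$$
For the greatest-gap rule and $N\ge k\ge3$,
$$
\ln\frac{k}{\ln k}-4\;\le\;\sup_P\big(\ln N-\mathbf E H(T_N)\big)\;\le\;\ln\frac{k}{\ln k}+7. \tag{2}
$$

*Proof:* Let $h=-\gamma\ln\gamma-(1-\gamma)\ln(1-\gamma)$. Let $f(S)$ be the probability that the next split of $S$ is fair, given $S$ and its stored point. Define
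$$
\Phi_n=H(T_n)+\frac{2h}{3}\sum_{S\in T_n}P(S)f(S).
$$
Suppose that $X_{n+1}$ falls in $S$, and write $f=f(S)$. A fair split raises the entropy by at least $hP(S)$, and no split lowers it. The heavier child $S'$ has probability at least $P(S)/2$. By Lemma 2, $\mathbf E\{\mathbb 1_{\rm unfair}f(S')\}\ge\frac12-f$. The expected increase of $\Phi_n$ is therefore at least
$$
P(S)\Big[hf+\frac{2h}{3}\Big(\frac12\Big(\frac12-f\Big)-f\Big)\Big]=\frac h6P(S).
$$
Jensen's inequality gives $\sum_SP(S)^2\ge e^{-H(T_n)}\ge e^{-\Phi_n}$. A second application yields
$$
\mathbf E\Phi_{n+1}\ge\mathbf E\Phi_n+\frac h6\,e^{-\mathbf E\Phi_n}.
$$
Thus $e^{\mathbf E\Phi_n}$ grows by at least $h/6$ per step, and $e^{\mathbf E\Phi_N}\ge Nh/6$. Since $H(T_N)\ge\Phi_N-2h/3$ and $\gamma\ln(1/\gamma)\le h\le\ln2$, we obtain (1).

The upper bound in (2) follows with $\kappa=2k$. The lower bound is proved in Appendix B. □

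*Theorem 2:* For every set of $N\ge\kappa$ points, the expected height of $T_N$ is at most
$$
256\,\kappa\,\big(1+\ln(N/\kappa)\big).
$$
For the greatest-gap rule and $N\ge2k$, some set has expected height at least $k\ln(N/k)-1$. For the bisector rule, $k\ge2$ and $N\ge4\tau_k$, some set has expected height at least $\tau_k\ln N/(48\ln\tau_k)$.

*Proof:* Let $Z_t=\sum n(n-1)$, the sum running over the masses $n$ of the nodes at depth $t$. Given a node and its stored point, its other points arrive in uniformly random order. By Lemma 2, with probability at least $1/2$ all its descendants two levels down have mass at most $(1-\gamma)n$. In that case they contribute at most $(1-\gamma)n(n-1)$ to $Z_{t+2}$. They never contribute more than $n(n-1)$. Hence $\mathbf EZ_{2s}\le N^2e^{-\gamma s/2}$.

A height above $2s+\kappa$ requires a node at depth $2s$ with more than $\kappa$ points, and then $Z_{2s}\ge\kappa^2$. Therefore
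$$
\Pr(\text{height}>2s+\kappa)\le\min\{1,(N/\kappa)^2e^{-s/(64\kappa)}\}.
$$
Summing over $s\ge0$ bounds the expected height by $\kappa+2(1+128\kappa\ln(N/\kappa)+64\kappa)$. The lower bounds are proved in Appendix C. □

The kissing number satisfies $(2/\sqrt3)^{k(1+o(1))}\le\tau_k\le3^k$ [12]. The restriction to axis-parallel cuts, adopted in [1] for speed, thus also prevents an exponential loss in worst-case height.

## IV. Resolution

### A. Consistency – Arbitrary sources

We now use the greatest-gap rule unless otherwise stated. Cells are boxes, possibly with faces at infinity. Their diameters need not tend to zero, so we follow the distances from the input to the $2k$ faces separately.

*Lemma 3:* Let a box containing $p,q,x$ be split between $p$ and $q$, and put $g=\|p-q\|$. Let $p'$ be the point stored in the child containing $x$.

(a) $\|x-p'\|\le3\min(\|x-p\|,\|x-q\|)$.

(b) In this child, the cut replaces a face at distance $b$ from $x$ by a face at finite distance $b'$. If $g\ge r>0$ and $\|x-p\|\le2g$, then $r+b'\le\frac78(r+b)$.

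*Proof:* For (a), we may assume by symmetry that $p'=q$. On the axis $j$ of the cut, $|x_j-p_j|\ge g/2$. Hence $\|x-q\|\le\|x-p\|+g\le3\|x-p\|$.

For (b), we have $b'\le\|x-p\|+g/2$, so $r+b'\le7g/2$. The other child contains a point lying $g/2$ beyond the cut. Hence $b\ge b'+g/2\ge b'+(r+b')/7$. □

Let $X$ have law $P$ and be independent of the samples. In the tree grown from the entire sequence, let $S(t)$ be the node at depth $t$ containing $X$. Almost surely $P(S(t))>0$ for all $t$, so the path is infinite. Let $p(t)$ be the point stored at $S(t)$ and $q(t)$ the sample that splits it. Put
$$
d_t=\|X-p(t)\|,\qquad g_t=\|q(t)-p(t)\|.
$$
Let $\mathcal F_t$ be generated by the cells and stored points of the path down to depth $t$, together with $q(0),\dots,q(t-1)$. Given $\mathcal F_t$, the points $X$ and $q(t)$ are independent with the same law $P(\cdot\mid S(t))$.

The next theorem gives the tree the convergence property that Cover and Hart [13] proved for the nearest neighbor. No moment condition is needed.

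*Theorem 3:* For every source, the point stored in the cell of $T_N$ containing $X$ converges to $X$ almost surely.

*Proof:* Fix $r>0$ and tile $\mathbb R^k$ by cubes of side $r$. For a tile $Q$, we have $P(Q\mid S(t))=\Pr(X\in Q\mid\mathcal F_t)$. Stopping when this quantity first falls below $a$ gives
$$
\Pr\big(X\in Q,\ \inf_tP(Q\mid S(t))<a\big)\le a.
$$
Hence the tile $Q_X$ containing $X$ satisfies $\inf_tP(Q_X\mid S(t))>0$ almost surely.

Let $E_t$ be the event that $d_t\ge2r$ and $q(t)\in Q_X$. On $E_t$ we have $g_t\ge d_t-r\ge\max(r,d_t/2)$, so Lemma 3(b) applies. It can apply only finitely often to each face: the first application makes $b$ finite, each later one reduces $r+b$ by a factor of at most $7/8$, and $b$ never increases. Thus only finitely many $E_t$ occur.

By Lévy's extension of the Borel–Cantelli lemma [14, §12.15], adapted events occur infinitely often almost surely on the set where their successive conditional probabilities have infinite sum. Conditioning on $\mathcal F_t$ and $X$, we conclude that
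$$
\sum_t\mathbb 1_{\{d_t\ge2r\}}P(Q_X\mid S(t))<\infty\quad\text{almost surely.}
$$
So $d_t<2r$ for all large $t$. Since $r$ is arbitrary, $d_t\to0$. □

### B. Distortion and false alarms – Bounded sources

The gap is a natural novelty score. An input at distance $\varepsilon$ from the support of $P$ always has gap at least $\varepsilon$. A sample from $P$ with $G_n\ge\varepsilon$ is a false alarm.

*Lemma 4:* For every source on $[0,1]^k$ and every $r>0$,
$$
\sum_{t\ge0}\Pr(d_t\ge r)\le30k\ln(1+1/r),\qquad \sum_{t\ge0}\mathbf E\,d_t\le42k. \tag{3}
$$

*Proof:* Intersect $S(t)$ with the cube, and sum $\ln(1+b/r)$ over the distances $b$ from $X$ to its $2k$ faces. This sum is nonnegative, nonincreasing in $t$, and at most $2k\ln(1+1/r)$. By Lemma 3(b), it drops by at least $\ln(8/7)$ whenever $g_t\ge\max(r,d_t)$. This happens at most $15k\ln(1+1/r)$ times.

Since $d_t$ and $g_t$ are exchangeable,
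$$
\Pr\big(g_t\ge\max(r,d_t)\big)\ge\tfrac12\Pr\big(\max(d_t,g_t)\ge r\big)\ge\tfrac12\Pr(d_t\ge r).
$$
This proves the first bound. The second follows from $\int_0^1\ln(1+1/r)\,dr=2\ln2$. □

*Theorem 4:* For every source on $[0,1]^k$, $N\ge2$ and $0<\varepsilon\le1$,
$$
\mathbf E\Delta(T_N)\le\frac{60k}{\ln N},\qquad\sum_{n\ge1}\frac{\mathbf E\Delta(T_n)}{n}\le90k, \tag{4}
$$
$$
\frac1N\sum_{n=2}^N\Pr(G_n\ge\varepsilon)\le\frac{130\,k\ln(7/\varepsilon)}{\ln N}. \tag{5}
$$

*Proof:* Let $e_t$ be the expected distortion of the partition into nodes of depth $t$. Refinement cannot increase distortion, so $e_t$ is nonincreasing. Using the stored points as codewords gives $e_t\le\mathbf Ed_t$. Hence $\sum_te_t\le42k$ and $e_t\le42k/(t+1)$.

The mean waiting time for the split of $S(s)$ is $\mathbf E\{1/P(S(s))\}$. This equals the expected number of nodes of positive probability at depth $s$, which is at most $2^s$. The node $S(t)$ is therefore created after at most $2^t$ samples on average. By Markov's inequality, the cells of $T_N$ of depth less than $t$ have expected total probability at most $2^t/N$. Thus
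$$
\mathbf E\Delta(T_N)\le e_{\lfloor\log_4N\rfloor}+N^{-1/2}.
$$
Both parts of (4) follow, using $N^{-1/2}\le1/\ln N$, $\sum_{4^t\le n<4^{t+1}}1/n\le2$ and $\sum n^{-3/2}\le3$.

For (5), put $r=\varepsilon/6$. By (3), there is an integer $0\le t\le\log_4N$ with
$$
\Pr(d_t\ge r)\le\beta:=\frac{30k\ln(7/\varepsilon)}{\log_4N}.
$$
Call $X_n$ *stray* if it splits a node of depth at least $t$ and lies at distance at least $r$ from the point stored at depth $t$ on its path. The pairs $(T_{n-1},X_n)$ and $(T_{n-1},X)$ have the same law. So $X_n$ is stray with probability at most $\beta$.

Suppose that $X_n$ splits a node of depth greater than $t$, whose parent was split by $X_m$. If neither sample is stray, then $\|X_n-X_m\|<2r$. Lemma 3(a), applied to the parent, gives $G_n<6r=\varepsilon$.

A stray sample thus accounts for at most three false alarms: its own and one at each of the two children it creates. There are fewer than $2\sqrt N$ nodes of depth at most $t$. The left side of (5) is therefore at most $3\beta+2N^{-1/2}$, which proves (5). □

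By (5), on average at least nine gaps in ten are below $7N^{-1/(1300k)}$, whatever the source. We show next that a small minority can remain of order one.

### C. Lower bounds – Rare features

An *axis-parallel procedure* is any method of growing $T_n$ that separates the new sample from the stored point by one cut perpendicular to an axis. Its choices may be random and may depend on the past and on $P$.

The obstacle for all such procedures is a feature that is rarely active. A cell cannot be cut along that feature until it receives a sample in which the feature is active. Although the tree sees $N$ samples, the cells on one path see only about $\ln N$ of them.

*Theorem 5:* Let $k\ge2$ and $N\ge2$.

(a) There is a source on $[0,1]^k$ for which every axis-parallel procedure satisfies
$$
\mathbf E\Delta(T_N)\ge\frac{k}{700(k+\ln N)},\qquad 
\Pr\big(G_n\ge\tfrac38\big)\ge\frac{k}{256(k+\ln N)}\quad(2\le n\le N).
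$$

(b) For the greatest-gap rule, the source can be taken to have a product density. The distortion bound then remains true after any change of thresholds that makes the cells equiprobable.

*Proof:* Put $\delta=1/(32(k+\ln N))$. The coordinates of the source are independent, and the first is uniform on $[0,1]$. Each coordinate $j\ge2$ is uniform on $[0,\rho]$ with probability $1-\delta$ and uniform on $[1-\rho,1]$ otherwise. In the latter case the point *carries flag $j$*. A point with no flag is *plain*. This has probability at least $1-k\delta\ge1/2$.

For (a), take $\rho=0$. For (b), take $0<\rho\le1/8$ so small that, with probability at least $7/8$, the first coordinates of $X_1,\dots,X_N$ differ pairwise by more than $\rho$. The following property then holds always in case (a), and on this event in case (b):

$(*)$ Every cut on an axis $j\ge2$ is made between two samples of which exactly one carries flag $j$, and it leaves all plain points on the same side.

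Fix $n\le N+1$ and $j\ge2$. We claim that, with probability at least $1/2$, the path of $X_n$ in $T_N$ has no cut on axis $j$.

Assume $(*)$ and that $X_n$ is plain. Every cell on this path is a slab in the first coordinate, intersected with half-spaces that contain all plain points. A cut on axis $j$ requires some $X_m$, $m\ne n$, to carry flag $j$ and to fall on arrival in a cell of this path. That cell contains at most one earlier sample. So at most one earlier plain sample has its first coordinate between those of $X_m$ and $X_n$.

The mean waiting time for two successes of probability $\theta$ is $2/\theta$, which gives
$$
\sum_{i=0}^{N-1}\Pr\big(\mathrm{Bin}(i,\theta)\le1\big)\le\min(N,2/\theta). \tag{6}
$$
Given first coordinates $y$ for $X_n$ and $y'$ for $X_m$, each other sample is plain and lies between them with probability $\theta\ge|y-y'|/2$. Summing over $m\neq n$, the probability that such an $X_m$ exists is at most
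$$
\delta\,\sup_y\int_0^1\min\Big(N,\frac4{|y-y'|}\Big)dy'\le8\delta(1+\ln N).
$$
The total probability of failure is at most $\frac18+k\delta+8\delta(1+\ln N)\le\frac38$. This proves the claim.

Let $u(S)$ be the number of axes $j\ge2$ not cut on the path to the cell $S$. Apply the claim first with $n=N+1$. Then average it over $n\le N$, recalling that each cell holds exactly one sample. We obtain
$$
\mathbf E\sum_{S\in T_N}P(S)u(S)\ge\frac{k-1}2,\qquad
\mathbf E\sum_{S\in T_N}\frac{u(S)}N\ge\frac{k-1}2. \tag{7}
$$

Conditioning on a box leaves the law of its uncut coordinates unchanged. For any codeword $c$, it follows that
$$
P\big(\|x-c\|\ge\tfrac38\ \big|\ S\big)\ge\delta\,u(S)/2. \tag{8}
$$
Indeed, if $c_j\ge1/2$ on some uncut axis $j\ge2$, the probability is at least $1-\delta$. Otherwise any flag on an uncut axis suffices, and the probability is at least $1-(1-\delta)^{u(S)}\ge\delta u(S)/2$.

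The first part of (7) and (8) give $\mathbf E\Delta(T_N)\ge3\delta(k-1)/32$. The sum $\sum P(S)u(S)$ cannot increase as the tree grows. Taking the stored points of $T_{n-1}$ as codewords therefore gives $\Pr(G_n\ge3/8)\ge\delta(k-1)/4$. These imply the stated bounds, since $k-1\ge k/2$.

Finally, moving the thresholds does not change $u(S)$. If the new cells have probability $1/N$, the second part of (7) and (8) give the same distortion bound. □

Theorems 4 and 5 show that the minimax distortion of axis-parallel procedures is of order $\min(1,k/\ln N)$ for $k\ge2$, and that the greatest-gap rule attains it. For comparison, a regular grid with at most $N$ cells has distortion $O(N^{-1/k})$. An exact nearest-neighbor detector raises at most $(1+1/\varepsilon)^k$ false alarms in all, because the samples that cause them are $\varepsilon$-separated.

The source in Theorem 5 depends on $N$. For a single source the situation is only slightly better.

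*Theorem 6:* Let $k\ge2$ and let $(a_N)$ be positive and nonincreasing. For the greatest-gap rule, there exist a source on $[0,1]^k$ and a constant $c>0$ with $\mathbf E\Delta(T_N)\ge c\,a_N$ for all $N$ if and only if
$$
\sum_Na_N/N<\infty .
$$

*Proof:* Necessity follows from (4). Sufficiency is proved in Appendix D. □

For example, some source has distortion at least of order $1/(\ln N\,(\ln\ln N)^2)$ for all large $N$. No source does so with $1/(\ln N\,\ln\ln N)$.

## V. Conclusion

Sequential initialization needs no regularity of the source to produce a shallow and consistent tree, whose entropy is within $\ln(k/\ln k)+O(1)$ of the maximum. Its weakness is rare features. They limit the worst-case distortion and false alarm rate to order $k/\ln N$, for this rule and for every other axis-parallel procedure. For the greatest-gap tree, the distortion bound survives training to equiprobability. This gives a reason to let the axes adapt, as in the splitting and merging of nodes envisaged in [1].

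Three points are left open. We have not shown that the factor $\ln(7/\varepsilon)$ in (5) is needed. The two height bounds for the bisector rule differ by a factor of order $k$. For the distortion of the trained tree, only a lower bound has been proved.

## References

[1] D. Martinez, "Neural tree density estimation for novelty detection," *IEEE Trans. Neural Networks*, vol. 9, no. 2, pp. 330–338, 1998.

[2] J. L. Bentley, "Multidimensional binary search trees used for associative searching," *Commun. ACM*, vol. 18, pp. 509–517, 1975.

[3] L. Devroye, "A note on the height of binary search trees," *J. ACM*, vol. 33, pp. 489–498, 1986.

[4] L. Devroye and J. King, "Random hyperplane search trees in high dimensions," arXiv:1106.0461, 2011.

[5] J. K. Uhlmann, "Satisfying general proximity/similarity queries with metric trees," *Inform. Process. Lett.*, vol. 40, pp. 175–179, 1991.

[6] S. Haghiri, D. Ghoshdastidar, and U. von Luxburg, "Comparison based nearest neighbor search," arXiv:1704.01460, 2017.

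[7] H. Noltemeier, K. Verbarg, and C. Zirkelbach, "Monotonous bisector* trees – a tool for efficient partitioning of complex scenes of geometric objects," in *Data Structures and Efficient Algorithms*, LNCS 594, Springer, 1992.

[8] L. Devroye, L. Györfi, and G. Lugosi, *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

[9] M. Bazzani and S. Dasgupta, "Performance bounds for nearest neighbor search with k-d trees," arXiv:2605.11313, 2026.

[10] M. D. Cattaneo, J. M. Klusowski, and P. M. Tian, "On the pointwise behavior of recursive partitioning and its implications for heterogeneous causal effect estimation," arXiv:2211.10805, 2022.

[11] C. J. Stone, "Consistent nonparametric regression," *Ann. Statist.*, vol. 5, pp. 595–620, 1977.

[12] J. H. Conway and N. J. A. Sloane, *Sphere Packings, Lattices and Groups*, 3rd ed. Springer, 1999.

[13] T. M. Cover and P. E. Hart, "Nearest neighbor pattern classification," *IEEE Trans. Inform. Theory*, vol. 13, pp. 21–27, 1967.

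[14] D. Williams, *Probability with Martingales*. Cambridge University Press, 1991.

[15] G. O. H. Katona, "Graphs, vectors and probabilistic inequalities" (in Hungarian), *Mat. Lapok*, vol. 20, pp. 123–127, 1969.

## Appendix

### A. Proof of Lemma 2

We first show that, for every probability measure $\nu$, point $p$ and $s>0$, the set $B=\{q\ne p:\nu(\sigma(p,q))<s\}$ satisfies
$$
\nu(B)\le2\kappa s. \tag{9}
$$
We use Turán's theorem to obtain a probability inequality, a device due to Katona [15].

Assume $\nu(B)>0$ and draw $m$ independent points from $\nu(\cdot\mid B)$. Join two draws $q,z$ if $z\in\sigma(p,q)$ or $q\in\sigma(p,z)$. In particular, equal draws are joined. This graph has no independent set of size $\kappa+1$. By Turán's theorem it has at least $m(m-\kappa)/(2\kappa)$ edges. Letting $m\to\infty$, two draws are joined with probability at least $1/\kappa$. By the definition of $B$, this probability is at most $2s/\nu(B)$, which proves (9).

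Now let $\nu$ be the normalized mass of the cell and $p$ its stored point. Let $q,q'$ be the next two samples to fall in this region. For a source, $(q,q')$ has law $\nu\otimes\nu$. For a finite set, every split is fair if the cell has $n\le1/\gamma$ points. Otherwise $n\ge33$, and the law of $(q,q')$ is at most $n^2/((n-1)(n-2))\le1.1$ times $\nu\otimes\nu$.

The points $p,q,q'$ are almost surely distinct. Consider the following events, with their $\nu\otimes\nu$ measures on the set where this is so.

1. $\nu(\sigma(p,q))<\gamma$. By (9), the measure is at most $2\kappa\gamma$.
2. $\nu(\sigma(q,p))<\gamma$ and $q'\in\sigma(q,p)$. The measure is at most $\gamma$.
3. $\nu(\sigma(q,q'))<2\gamma$ or $\nu(\sigma(q',q))<2\gamma$. By (9), applied with $q$ fixed and then with $q'$ fixed, the measure is at most $8\kappa\gamma$.

Their union has probability at most $1.1\cdot11\kappa\gamma<1/2$.

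Suppose that none occurs and that the first split is unfair. By the first condition, the light child is that of $p$, and its $\nu$-mass is below $\gamma$. By the second, $q'$ falls in the heavy child, which is therefore split between $q$ and $q'$. By the third, each part has $\nu$-mass at least $2\gamma-\gamma$. So this split is fair. □

### B. Lower bound in Theorem 1

Put $K=k/\ln k$ and $M=\lceil N/K\rceil\le2N/K$. A *star* is the union of the $k$ arms $\{s\mathbf e_j:2\le s\le3\}$, where $\mathbf e_j$ are the coordinate vectors. Let $P$ be uniform on the $M$ translates of the star by $10^b(1,\dots,1)$, $1\le b\le M$.

A cut between samples of stars $a<b$ has its threshold strictly between $10^{b-1}+3$ and $10^b$. It divides no star. A cut between two samples of star $b$ lies on the axis of a sampled arm, with threshold in $[10^b+1,10^b+3]$. It divides no other star, and it leaves all unsampled arms of star $b$ on one side.

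Let $n_b$ be the number of samples in star $b$. This star meets at most $\max(1,n_b)$ cells. Its unsampled arms lie in one cell, and its sampled arms have conditional probability at most $n_b/k$. Condition on the star and on whether the arm is sampled. With $0\ln0=0$, this gives
$$
H(T_N)\le\ln M+\ln2+\frac1M\sum_b\frac{n_b\ln n_b}{k}.
$$
The variable $n_b$ is binomial with mean at most $K$. Jensen's inequality for its size-biased law gives
$$
\mathbf E\{n_b\ln n_b\}\le\mathbf En_b\,\ln\frac{\mathbf En_b^2}{\mathbf En_b}\le K\ln(K+1)\le2k.
$$
Hence $\mathbf EH(T_N)\le\ln N-\ln K+2\ln2+2$. □

### C. Lower bounds in Theorem 2

*Greatest-gap rule.* Distribute the $N$ points as evenly as possible over the $k$ positive half-axes, with norms that are distinct powers of 3. A cut between two of them lies on the axis of the one with larger norm. Its threshold is at least half that norm.

Call a point a *record* if it is smaller than all earlier points of its half-axis. A record lies on the same side as the origin of every earlier cut. Each record except $X_1$ therefore splits the cell of the origin. The expected number of records is at least
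$$
k\sum_{i\le\lfloor N/k\rfloor}\frac1i\ge k\ln(N/k).
$$

*Bisector rule.* Put $m=\lceil\tau_k/2\rceil\ge3$. From a kissing configuration, choose $m$ vectors $v_a$ having positive inner product with some unit vector $e$. Replace $v_a$ by $(v_a-\theta e)/|v_a-\theta e|$. At $\theta=0$, the derivative of $\langle v_a,v_b\rangle$ is
$$
-(1-\langle v_a,v_b\rangle)\,\langle v_a+v_b,e\rangle<0\qquad(a\ne b).
$$
Taking $\theta$ small, we may assume that $|v_a-v_b|>1$ for $a\ne b$ and that $\langle v_a,e\rangle>0$.

Let $L=\lfloor\log_m(N/4)\rfloor$, so that $L\ge\ln N/(4\ln\tau_k)$. For $1\le l\le L$ and $1\le a\le m$, place a *group* of $m^{L-l}$ points near $3^{-l}v_a$. This uses at most $2m^L\le N/2$ points. Place the remaining, *central*, points on a short segment from the origin in direction $-e$.

If the groups and the segment are small enough, the following statements hold.

1. The origin is nearer to any central point than to any group point.
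2. Of two central points, the one with larger $e$-coordinate is nearer to the origin and to every group point.
3. A point of group $(l,a)$ is nearer to any central point than to any point of a different group $(l',a')$ with $l'\le l$.

With probability at least $1/2$, the first point is central. By statement 1, the cell of the origin then always stores a central point.

The groups with $l'>l$ hold at most $2m^{L-l}$ points in all. With conditional probability at least $1/3$, the first point of group $(l,a)$ precedes all of them. By statements 2 and 3, it then falls in the cell of the origin and splits it. The expected depth of this cell is therefore at least $mL/6\ge\tau_k\ln N/(48\ln\tau_k)$. □

### D. Sufficiency in Theorem 6

It is enough to take $k=2$, since further coordinates can be set to zero. Let $\xi$ be uniform on $[0,1]$, and let the source be the law of $(\xi,F)$, where $F\in\{0,1\}$ and $\Pr(F=1\mid\xi)=\delta(\xi)$. Here $\delta:[0,1]\to[0,\frac1{16}]$ is any function with Lipschitz constant at most $\frac18$. Put $s_N=1/(16(1+\ln N))$.

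The cell containing $(y,0)$ remains a full vertical strip until a sample with $F=1$ falls in it. At that time, at most one earlier sample has its first coordinate between $y$ and that of the new sample. By (6), the probability that this cell of $T_N$ is not a strip is at most
$$
\int_0^1\Big(\delta(y)+\frac{|y-y'|}8\Big)\min\Big(N,\frac2{|y-y'|}\Big)dy'\le4\delta(y)(1+\ln N)+\frac14.
$$
This is at most $1/2$ when $\delta(y)\le s_N$.

In a strip over an interval $I\subset[0,1]$, the error of any codeword is at least the smaller of the masses of $\{F=0\}$ and $\{F=1\}$, namely $\int_I\delta$. Hence
$$
\mathbf E\Delta(T_N)\ge\tfrac12\,\mathbf E\big\{\delta(\xi)\,\mathbb 1_{\{\delta(\xi)\le s_N\}}\big\}. \tag{10}
$$
Already the linear choice $\delta(y)=y/16$ gives the lower bound $1/(64(1+\ln N)^2)$.

Now suppose $\sum a_N/N<\infty$. Then $a_N\to0$, and
$$
Z=\sum_{n\ge1}\frac{a_n-a_{n+1}}{s_n}=16\Big(a_1+\sum_{n\ge2}a_n\ln\frac n{n-1}\Big)
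$$
is positive and finite. Consider the law that spreads mass $1/2$ uniformly on $[0,\frac1{16}]$ and puts mass $(a_n-a_{n+1})/(2Zs_n)$ at each $s_n$. Let $\delta$ be its quantile function. The distribution function increases at rate at least 8 on $[0,\frac1{16}]$, so $\delta$ has Lipschitz constant at most $\frac18$. By (10),
$$
\mathbf E\Delta(T_N)\ge\frac1{4Z}\sum_{n\ge N}(a_n-a_{n+1})=\frac{a_N}{4Z}.
$$
□
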